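\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{A short variational proof of the asymptotic expansion induced by a small Dirichlet region in a Neumann boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article is about the change in the solution to an elliptic problem when its homogeneous Neumann condition is replaced by a Dirichlet condition on a small surface disk. The leading term of this change is the basis of the topological derivative of Bonnetier, Brito-Pacheco, Dapogny and Estevez. We give a short proof of their formula for the conductivity equation, in two and three dimensions at once, for a curved boundary and a variable conductivity. The proof inserts one explicit test function in the variational formulation. It uses no integral equation, no compactness argument and no information about the singularity of the Green's function, and it gives a rate for the remainder. The same steps prove the corresponding formula of linear elasticity, which those authors derived formally under an invertibility assumption that we also verify.
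\end{abstract}

\maketitle

\hrule
\tableofcontents
\vspace{-0.5cm}
\hrule
\bigskip

\section{Introduction}

\noindent The performance of a physical device depends on where its boundary conditions are applied: electrodes have to be placed on a conductor, and fixtures on a mechanical part. Bonnetier, Brito-Pacheco, Dapogny and Estevez \cite{BBDE} optimize such regions with the help of a topological derivative, which measures the effect of grounding a small surface disk of radius $\e$ around a point $x_0$ of the insulated boundary. Their central result, Theorem 4.1 of \cite{BBDE}, compares the perturbed voltage potential $u_\e$ with the background potential $u_0$:
\begin{equation}\label{eq.intro}
u_\e(x)=u_0(x)-\rho_\e\,\gamma(x_0)\,u_0(x_0)\,N(x,x_0)+o(\rho_\e),
\quad\text{where }\ 
\rho_\e:=\begin{cases}\pi/|\log\e| &\text{if } d=2,\\ 4\e&\text{if } d=3.\end{cases}
\end{equation}
Here $d$ is the dimension, $\gamma$ is the conductivity and $N$ is the Green's function of the background problem.

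The argument in \cite{BBDE} is formal, and assumes that $\gamma$ is constant and that the boundary is flat near $x_0$. The rigorous proof is due to Bonnetier, Dapogny and Vogelius \cite[\S 5]{BDV}. It reduces the problem to an integral equation on the unit disk, and relies on mapping properties of integral operators with homogeneous kernels, on the invertibility of the single layer operator of the disk and on its equilibrium distribution, with a separate analysis for each dimension.

Formulas of the same kind arise in the narrow escape problem. Nursultanov, Tzou and Tzou \cite{NTT} obtain them in three dimensions, with further terms, from the singular structure of the Neumann Green's function on the boundary. The recent articles \cite{CLNV,Carillo} treat the principal eigenvalue of the Laplacian by means of quasimodes, which satisfy the Neumann condition exactly and the Dirichlet condition approximately. For a surface disk, the quasimode of \cite{Carillo} is again built from the Green's function. Variational arguments have also been used. They give representation formulas for small regions of arbitrary shape, along a subsequence and in terms of a limiting measure which remains to be identified, see \cite[\S 3]{BDV} and, for Robin conditions, \cite{BDM}. In the spectral setting, Felli, Noris and Ognibene \cite{FNO} express the leading term as a capacity, which they evaluate by a blow-up analysis.

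The present article proves \eqref{eq.intro} directly. The difference $u_0-u_\e$ is orthogonal, for the energy, to every admissible function which vanishes on the small disk. A test function may therefore be multiplied by any factor which equals $1$ on the disk. We choose the equilibrium potential of a flat disk, transported by a chart and truncated. This factor has the exact Dirichlet value, and it need not satisfy the equation or the Neumann condition. The errors due to curvature, to the variations of $\gamma$ and to the truncation are all bounded by one application of the Cauchy--Schwarz inequality. The resulting estimate is used twice: with $u_0$ as test function it gives the a priori bound, and with an adjoint state it gives the expansion.

The ingredients are classical. Multiplying test functions by capacitary potentials is the method of Cioranescu and Murat \cite{CM}, after Tartar; for elastic bodies stuck on many small boundary regions, see Lobo and P\'erez \cite{LP}. The closest argument to ours is that of \cite[\S 3]{BDV}, where the capacitary potential is defined by a boundary value problem in the whole domain and is not explicit. The potential of a flat disk in ellipsoidal coordinates is found in textbooks \cite[\S 4]{LL}. Our contribution is to observe that, once this explicit potential is used, a weighted $L^2$ bound on it replaces both the preliminary capacity estimates and the analysis of the integral equation. Apart from basic facts about Sobolev spaces, the proof of \eqref{eq.intro} quotes only local elliptic regularity.

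Section \ref{sec.setting} fixes the setting. Section \ref{sec.conduc} contains the proof of \eqref{eq.intro} and the calculation of the topological derivative. Section \ref{sec.elas}, which is not needed for \eqref{eq.intro}, applies the same steps to linear elasticity and proves Theorem 6.1 of \cite{BBDE}. Section \ref{sec.concl} comments on the scope of the method.

\section{Setting of the problem and preliminaries}\label{sec.setting}

\noindent We introduce the background and perturbed problems in Section \ref{sec.pbs}, and recall the regularity theory that we need in Section \ref{sec.reg}.\par\medskip

\noindent\textbf{Notation.} In all that follows, $\Omega$ is a smooth bounded domain of $\R^d$, with $d=2$ or $3$, and $n$ is its outer unit normal.
\begin{itemize}
\item We write $\partial\Omega=\overline{\Gamma_D}\cup\overline{\Gamma_N}\cup\overline{\Gamma}$, where the three regions are disjoint and open in $\partial\Omega$, and $\Gamma_D\neq\emptyset$. The boundary of $\Gamma_D$ in $\partial\Omega$ is $\Sigma_D$.
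\item Points of $\R^d$ are written $y=(y',y_d)$. We set $H=\{y_d<0\}$ and $\D_\e=\{y\in\partial H,\ |y|<\e\}$.
\item The half-sphere $S=\{\theta\in H,\ |\theta|=1\}$ has measure $|S|=\pi$ if $d=2$, and $|S|=2\pi$ if $d=3$.
\item The number $\rho_\e$ is defined in \eqref{eq.intro}. Constants $C$ depend neither on $\e$ nor on the test functions.
\end{itemize}

\subsection{The background and perturbed conductivity problems}\label{sec.pbs}

\noindent Fix $x_0\in\Gamma$. As in \cite{BBDE}, the surface disk around $x_0$ is $\omega_\e=T(\D_\e)$, where $T$ is a smooth local diffeomorphism with $T(0)=x_0$ which locally maps $H$ onto $\Omega$. For $\omega_\e$ to have radius $\e$, the differential $\nabla T(0)$ must preserve lengths on $\partial H$. We assume this, and treat all other charts in Remark \ref{rem.chart}. Replacing $T$ by $y\mapsto T(y',0)+y_d\,n(x_0)$ does not change $\omega_\e$. In a suitable orthonormal frame, we then have
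\begin{equation}\label{eq.chart}
n(x_0)=e_d\quad\text{and}\quad\nabla T(0)=\I .
\end{equation}

Let $B$ be the ball with center $0$ and radius $\delta\le 1/4$, and set $B^-=B\cap H$ and $U=T(B^-)$. We take $\delta$ so small that the chart is defined near $\overline B$ and $\overline U\cap\partial\Omega\subset\Gamma$, and we assume that $\e<\delta/2$. We fix $\eta\in\calC_c^\infty(B)$ with $\eta(y)=1$ for $|y|\le\delta/2$. For a function $v$ on $\Omega$, we write $\wt v=v\circ T$.

Let $\gamma\in\calC^\infty(\overline\Omega)$ be positive, and let $f,g$ be smooth functions on $\R^d$. Define
$$V=\{v\in H^1(\Omega),\ v=0\text{ on }\Gamma_D\},\qquad V_\e=\{v\in V,\ v=0\text{ on }\omega_\e\},$$
$$a(u,v)=\int_\Omega\gamma\nabla u\cdot\nabla v\dd x,\qquad \ell(v)=\int_\Omega fv\dd x+\int_{\Gamma_N}gv\dd s .$$
The form $a$ is coercive on $V$. The background and perturbed potentials $u_0\in V$ and $u_\e\in V_\e$ are given by
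\begin{equation}\label{eq.var}
a(u_0,v)=\ell(v)\ \text{ for all }v\in V,\qquad a(u_\e,v)=\ell(v)\ \text{ for all }v\in V_\e .
\end{equation}
Their difference $r_\e:=u_0-u_\e\in V$ thus satisfies
\begin{equation}\label{eq.orth}
r_\e=u_0\ \text{ on }\omega_\e,\qquad\text{and}\qquad a(v,r_\e)=0\ \text{ for all }v\in V_\e .
\end{equation}

\subsection{Elliptic regularity and the Green's function}\label{sec.reg}

\noindent Near a boundary point outside $\Sigma_D$, the background boundary condition is of a single type. The classical interior and boundary estimates, together with Caccioppoli's inequality, therefore give the following statement; see e.g. \cite[Chap.~4]{McLean}, which also covers the elasticity system.

\begin{proposition}\label{prop.reg}
Let $K\subset\overline\Omega\setminus\Sigma_D$ be compact, let $\calO\subset\R^d$ be an open neighborhood of $K$, and let $k\geq0$ be an integer. Suppose that $v\in V$ and $h\in H^k(\Omega\cap\calO)$ satisfy $a(v,\varphi)=\int h\varphi\dd x$ for all $\varphi\in V$ supported in $\calO$. Then $v$ is of class $H^{k+2}$ near $K$, up to the boundary. If $h=0$, then $\|v\|_{\calC^1(K)}\le C\|v\|_{L^2(\Omega\cap\calO)}$.
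\end{proposition}

In particular, $u_0$ is smooth on $\overline U$, and $r_\e$ is smooth on $\overline\Omega\setminus(\Sigma_D\cup\overline{\omega_\e})$. For $h\in L^2(\Omega)$, let $p_h\in V$ be the solution to
$$a(p_h,v)=\int_\Omega hv\dd x\quad\text{for all }v\in V.$$
The Green's function $N$ is the kernel of the map $h\mapsto p_h$, extended by continuity to pairs of distinct points of $\overline\Omega\setminus\Sigma_D$. Thus
\begin{equation}\label{eq.green}
p_h(x_0)=\int_\Omega N(x,x_0)\,h(x)\dd x\quad\text{for }h\in\calC_c^\infty(\Omega).
\end{equation}
We use the regularity of $N$ away from the diagonal in the following standard form.

\begin{lemma}\label{lem.far}
Let $K\subset\overline\Omega\setminus(\Sigma_D\cup\overline U)$ be compact. If $h\in L^2(\Omega)$ vanishes outside $K$, then $\|p_h\|_{\calC^1(\overline U)}\le C\|h\|_{L^1(\Omega)}$.
\end{lemma}
\begin{proof}
Let $\calO$ be an open neighborhood of $\overline U$ whose closure does not meet $K$. If $\psi\in L^2(\Omega)$ vanishes outside $\calO$, then Proposition \ref{prop.reg} gives $\sup_K|p_\psi|\le C\|p_\psi\|_{L^2(\Omega)}\le C\|\psi\|_{L^2(\Omega)}$. Since $\int_\Omega\psi p_h\dd x=\int_\Omega hp_\psi\dd x$, it follows that $\|p_h\|_{L^2(\Omega\cap\calO)}\le C\|h\|_{L^1(\Omega)}$. We conclude by applying Proposition \ref{prop.reg} to $p_h$ in $\calO$.
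\end{proof}

\section{Insertion of a small Dirichlet disk in the setting of the conductivity equation}\label{sec.conduc}

\noindent We construct the test function in Section \ref{sec.W} and prove the main theorem in Section \ref{sec.main}. The topological derivative is deduced in Section \ref{sec.J}, and two variants are treated in Section \ref{sec.ext}.

\subsection{The equilibrium potential of a flat disk}\label{sec.W}

\noindent The ellipsoidal coordinates $(t,\theta)\in(0,\infty)\times S$ of a point $y\in H$ are defined by
$$y=\Lambda(t)\theta,\quad\text{where }\ \Lambda(t)=\mathrm{diag}(R,\dots,R,t)\ \text{ and }\ R=\sqrt{t^2+\e^2}.$$
They exist and are unique, because $|\Lambda(t)^{-1}y|$ decreases strictly from $\infty$ to $0$ as $t$ runs over $(0,\infty)$. Note that $t\le|y|\le R$. We set
\begin{equation}\label{eq.W}
W_\e(y)=\frac{\log(t+R)}{\log\e}\ \text{ if }d=2,\qquad W_\e(y)=\frac2\pi\arcsin\frac\e R\ \text{ if }d=3 .
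\end{equation}
We also introduce a weighted mean value over $\D_\e$:
$$m_\e(v)=\frac1{|S|}\int_S v(\e\theta',0)\dd\theta=\frac1{|S|}\int_{\D_1}\frac{v(\e z)}{\sqrt{1-|z|^2}}\dd s(z).$$
The weight is in $L^{4/3}(\D_1)$, and traces of $H^1$ functions are in $L^4$ since $d\le3$. Hence $m_\e$ is continuous on $H^1(H)$.

\begin{lemma}\label{lem.W}
The function $W_\e$ belongs to $H^1(B^-)$, and:
\begin{enumerate}[(i)]
\item $W_\e=1$ on $\D_\e$;
\item $\displaystyle\int_H\nabla W_\e\cdot\nabla v\dd y=\rho_\e\,m_\e(v)$ for every $v\in H^1(H)$ with bounded support;
\item $\|W_\e\|_{L^2(B^-)}+\big\||y|\,\nabla W_\e\big\|_{L^2(B^-)}\le C\rho_\e$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\Lambda'=t\Lambda^{-1}$, the vector $\partial_ty=t\Lambda^{-1}\theta$ is orthogonal to the vectors $\Lambda\tau$, $\tau\perp\theta$, which span the tangent space to the level set of $t$. Hence
$$\nabla t=\frac{\partial_ty}{|\partial_ty|^2},\qquad \dd y=\det\Lambda\ (\Lambda^{-1}\partial_ty\cdot\theta)\dd t\dd\theta=R^{d-1}|\partial_ty|^2\dd t\dd\theta .$$
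In both dimensions, \eqref{eq.W} gives $\mathrm{d}W_\e/\mathrm{d}t=-c\,R^{1-d}$, with $c=\rho_\e/|S|$. Therefore
\begin{equation}\label{eq.forms}
\nabla W_\e\cdot\nabla v\dd y=-c\,\partial_t\big[v(\Lambda(t)\theta)\big]\dd t\dd\theta,
\qquad
|\nabla W_\e|^2\dd y=c^2R^{1-d}\dd t\dd\theta .
\end{equation}

The second identity shows that $\nabla W_\e$ is square integrable on bounded sets, and that
$$\int_{B^-}|y|^2|\nabla W_\e|^2\dd y\le c^2|S|\int_0^\delta R^{3-d}\dd t\le C\rho_\e^2 .$$
On $B^-$ we have $|y|\le R\le t+R\le1$. Thus $|W_\e|\le\log|y|/\log\e$ if $d=2$, and $|W_\e|\le\e/|y|$ if $d=3$. This proves (iii), and that $W_\e\in H^1(B^-)$.

Integrating the first identity in \eqref{eq.forms} gives (ii) for smooth $v$, and the general case follows by density. Finally, $y_d^2/t^2=1-|y'|^2/R^2\geq1-|y'|^2/\e^2$. So $t\to0$, and $W_\e\to1$, when $y$ tends to a point of $\D_\e$, which proves (i).
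\end{proof}

\subsection{Asymptotic expansion of the perturbed potential}\label{sec.main}

\noindent The next statement contains Theorem 4.1 of \cite{BBDE}, which corresponds to $K=\{x\}$ and to a remainder $o(\rho_\e)$.

\begin{theorem}\label{th.main}
Let $x_0\in\Gamma$, and let $K$ be a compact subset of $\overline\Omega\setminus(\Sigma_D\cup\{x_0\})$. Then, uniformly for $x\in K$,
$$u_\e(x)=u_0(x)-\frac{\pi}{|\log\e|}\,\gamma(x_0)\,u_0(x_0)\,N(x,x_0)+O\big(|\log\e|^{-3/2}\big)\quad\text{if }d=2,$$
and
$$u_\e(x)=u_0(x)-4\e\,\gamma(x_0)\,u_0(x_0)\,N(x,x_0)+O\big(\e^{3/2}\big)\quad\text{if }d=3 .$$
\end{theorem}
\begin{proof}
After enlarging $K$ slightly, we may assume that it is the closure of an open set $\Omega'\subset\Omega$. We choose $\delta$ so that $\overline U\cap K=\emptyset$. Let $\phi\in V$ be of class $\calC^1$ on $\overline U$, and write $\gamma_0=\gamma(x_0)$ and $\phi_0=\phi(x_0)$. We shall evaluate $a(\phi,r_\e)$.\par\medskip

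\noindent\textit{Step 1: We multiply the test function by the equilibrium potential.}

The function $(\eta W_\e\wt\phi)\circ T^{-1}$, extended by $0$ outside $U$, belongs to $V$ and equals $\phi$ on $\omega_\e$. Its difference with $\phi$ lies in $V_\e$, so that \eqref{eq.orth} and a change of variables give
\begin{equation}\label{eq.step1}
a(\phi,r_\e)=\int_{B^-}\calA\,\nabla(\eta W_\e\wt\phi)\cdot\nabla\wt r_\e\dd y,
\quad\text{where }\ \calA=\wt\gamma\,|\det\nabla T|\,(\nabla T)^{-1}(\nabla T)^{-\top}.
\end{equation}
The matrix $\calA$ is smooth, and $\calA(0)=\gamma_0\I$ by \eqref{eq.chart}.\par\medskip

\noindent\textit{Step 2: We freeze the coefficients at $x_0$.}

Since $\eta\wt r_\e=\wt u_0$ on $\D_\e$, Lemma \ref{lem.W} (ii) gives
\begin{equation}\label{eq.frozen}
\rho_\e\gamma_0\phi_0\,m_\e(\wt u_0)=\int_{B^-}\gamma_0\phi_0\,\nabla W_\e\cdot\nabla(\eta\wt r_\e)\dd y .
\end{equation}
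The integrands in \eqref{eq.step1} and \eqref{eq.frozen} differ by
\begin{equation}\label{eq.diff}
\eta\,\big(\wt\phi\calA-\phi_0\calA(0)\big)\nabla W_\e\cdot\nabla\wt r_\e
\;+\;W_\e\,\calA\nabla(\eta\wt\phi)\cdot\nabla\wt r_\e
\;-\;\gamma_0\phi_0\,\wt r_\e\,\nabla W_\e\cdot\nabla\eta .
\end{equation}
Both $\wt\phi\calA-\phi_0\calA(0)$ and $\nabla\eta$ are Lipschitz and vanish at $0$. Hence \eqref{eq.diff} is bounded in modulus by
\begin{equation}\label{eq.pointwise}
C\,\|\phi\|_{\calC^1(\overline U)}\,\big(|W_\e|+|y|\,|\nabla W_\e|\big)\big(|\wt r_\e|+|\nabla\wt r_\e|\big).
\end{equation}
By the Cauchy--Schwarz inequality and Lemma \ref{lem.W} (iii),
\begin{equation}\label{eq.key}
\big|a(\phi,r_\e)-\rho_\e\gamma_0\phi_0\,m_\e(\wt u_0)\big|\le C\rho_\e\,\|\phi\|_{\calC^1(\overline U)}\,\|r_\e\|_{H^1(\Omega)} .
\end{equation}
\par\medskip

\noindent\textit{Step 3: We take $\phi=u_0$ to bound the energy of $r_\e$.}

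As $u_\e\in V_\e$, we have $a(u_0,r_\e)=a(r_\e,r_\e)$. So \eqref{eq.key} yields $\|r_\e\|_{H^1(\Omega)}^2\le C\rho_\e\,(1+\|r_\e\|_{H^1(\Omega)})$, whence
\begin{equation}\label{eq.energy}
\|r_\e\|_{H^1(\Omega)}\le C\rho_\e^{1/2}.
\end{equation}
Moreover $m_\e(\wt u_0)=u_0(x_0)+O(\e)$, and $\e\le C\rho_\e^{1/2}$. For every $\phi$ as above, \eqref{eq.key} thus becomes
\begin{equation}\label{eq.weak}
\big|a(\phi,r_\e)-\rho_\e\gamma_0\,u_0(x_0)\,\phi(x_0)\big|\le C\rho_\e^{3/2}\,\|\phi\|_{\calC^1(\overline U)} .
\end{equation}
\par\medskip

\noindent\textit{Step 4: We take $\phi=p_h$ to obtain the values of $r_\e$.}

Let $h\in\calC_c^\infty(\Omega')$. Since $a(p_h,r_\e)=\int_\Omega hr_\e\dd x$, it follows from \eqref{eq.weak}, \eqref{eq.green} and Lemma \ref{lem.far} that
$$\left|\int_{\Omega'}h(x)\Big(r_\e(x)-\rho_\e\gamma_0\,u_0(x_0)\,N(x,x_0)\Big)\dd x\right|\le C\rho_\e^{3/2}\,\|h\|_{L^1(\Omega')} .$$
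The function in parentheses is continuous on $K=\overline{\Omega'}$, and $h$ is arbitrary. This function is therefore bounded by $C\rho_\e^{3/2}$ on $K$, which is the claim.
\end{proof}

\subsection{The topological derivative of a quantity of interest}\label{sec.J}

\noindent A third choice of $\phi$ gives the formula used for optimization, Corollary 4.1 of \cite{BBDE}.

\begin{corollary}\label{cor.J}
Let $j\in\calC^2(\R)$ have a bounded second derivative, and let the adjoint state $p\in V$ be defined by $a(p,v)=-\int_\Omega j'(u_0)v\dd x$ for all $v\in V$. Then
$$\int_\Omega j(u_\e)\dd x=\int_\Omega j(u_0)\dd x+\rho_\e\,\gamma(x_0)\,u_0(x_0)\,p(x_0)+o(\rho_\e).$$
\end{corollary}
\begin{proof}
By Taylor's formula, $\int_\Omega (j(u_\e)-j(u_0))\dd x=a(p,r_\e)+O(\|r_\e\|_{L^2(\Omega)}^2)$. Since $j'(u_0)\in H^1(\Omega)$, Proposition \ref{prop.reg} gives $p\in H^3(U)\subset\calC^1(\overline U)$, so \eqref{eq.weak} applies to the first term. The family $\rho_\e^{-1/2}r_\e$ is bounded in $H^1(\Omega)$ by \eqref{eq.energy}, and it tends to $0$ pointwise in $\Omega$ by Theorem \ref{th.main}. By Rellich's theorem it tends to $0$ in $L^2(\Omega)$, so the second term is $o(\rho_\e)$.
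\end{proof}

\subsection{Extensions: arbitrary charts and impedance conditions}\label{sec.ext}

\noindent We first remove the normalization of $T$, then consider the acoustic problem of \cite{BBDE}.

\begin{remark}\label{rem.chart}
Let $T$ be any chart, and let $\ell_1,\dots,\ell_{d-1}$ be the singular values of $\nabla T(0)$ on $\partial H$. After a linear change of variables, $\omega_\e$ is the image, by a chart satisfying \eqref{eq.chart}, of the segment or ellipse with semi-axes $\e\ell_i$.

If $d=2$, this replaces $\e$ by $\ell_1\e$ and changes $\rho_\e$ by $O(\rho_\e^2)$. Theorem \ref{th.main} thus holds as stated for every chart.

If $d=3$, take $\Lambda=\mathrm{diag}(R_1,R_2,t)$ with $R_i(t)=(t^2+\e^2\ell_i^2)^{1/2}$, and set
$$W_\e=\frac{\rho_\e}{2\pi}\int_t^\infty\frac{\mathrm{d}s}{R_1(s)R_2(s)},\qquad
\rho_\e=2\pi\e\left(\int_0^\infty\frac{\mathrm{d}s}{\sqrt{(s^2+\ell_1^2)(s^2+\ell_2^2)}}\right)^{-1}.$$
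We still have $\Lambda'=t\Lambda^{-1}$, so \eqref{eq.forms} holds with $R_1R_2$ in place of $R^2$. Each $R_i$ is comparable to $R$. Lemma \ref{lem.W} follows for the ellipse, with $m_\e(v)$ the mean of $v(\Lambda(0)\theta)$ over $S$, and the four steps are unchanged. The theorem then holds with this value of $\rho_\e$ in place of $4\e$. For instance $\rho_\e=4\ell_1\e$ when $\ell_1=\ell_2$, so the constant $4$ in \eqref{eq.intro} does presuppose a normalization of the chart, which is implicit in \cite{BBDE}.
\end{remark}

\begin{remark}\label{rem.helm}
Theorem 5.1 of \cite{BBDE} concerns a well-posed Helmholtz problem with wave number $k$, whose Neumann condition is replaced by $\gamma\partial_nu_\e+iku_\e=0$ on $\omega_\e$. This perturbation is weaker, and no equilibrium potential is needed. The difference $r_\e=u_0-u_\e$ solves the background problem with no source and with the flux $ik(u_0-r_\e)$ on $\omega_\e$. Well-posedness, the trace inequality and H\"older's inequality give
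$$\|r_\e\|_{L^4(\partial\Omega)}\le C\|u_0-r_\e\|_{L^{4/3}(\omega_\e)}\le C|\omega_\e|^{3/4}+C|\omega_\e|^{1/2}\|r_\e\|_{L^4(\partial\Omega)} .$$
The last term is absorbed for small $\e$, and so $\|r_\e\|_{L^1(\omega_\e)}\le C|\omega_\e|^{3/2}$. Let $N$ be the Green's function of that problem, and let $x\neq x_0$ lie off the interface between its boundary conditions. Then
$$u_\e(x)-u_0(x)=-ik\int_{\omega_\e}(u_0-r_\e)(y)\,N(x,y)\dd s(y)=-ik\,|\omega_\e|\,u_0(x_0)\,N(x,x_0)+o(|\omega_\e|).$$
This is the expansion of \cite{BBDE}, since $|\omega_\e|\sim2\e$ if $d=2$ and $|\omega_\e|\sim\pi\e^2$ if $d=3$.
\end{remark}

\section{Insertion of a small clamped disk in the setting of linear elasticity}\label{sec.elas}

\noindent The proof of Theorem \ref{th.main} uses no maximum principle, and it applies to systems once a substitute for Lemma \ref{lem.W} is available. After describing the setting in Section \ref{sec.elasset}, we define the polarization tensor in Section \ref{sec.M}, construct the test fields in Section \ref{sec.elasW} and conclude in Section \ref{sec.elasmain}.

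\subsection{The elasticity problem}\label{sec.elasset}

\noindent Functions now take values in $\R^d$, and components refer to the frame \eqref{eq.chart}. Let $e(u)=\frac12(\nabla u+\nabla u^\top)$ and $Ae=2\mu e+\lambda\,\mathrm{tr}(e)\I$, where $\mu>0$ and $d\lambda+2\mu>0$. We set
$$a(u,v)=\int_\Omega Ae(u):e(v)\dd x,\qquad a_H(u,v)=\int_HAe(u):e(v)\dd y .$$
By Korn's inequality, $a$ is coercive on $V$. The displacements $u_0$ and $u_\e$ are defined by \eqref{eq.var}, and \eqref{eq.orth}, Proposition \ref{prop.reg} and Lemma \ref{lem.far} remain valid. If $N_j(x,\cdot)$ is the background displacement due to the point load $e_j$ at $x$, then \eqref{eq.green} becomes
\begin{equation}\label{eq.greenelas}
p_h(x_0)=\sum_{j=1}^d\int_\Omega h_j(x)\,N_j(x,x_0)\dd x .
\end{equation}
We let $\kappa_\e=1/|\log\e|$ if $d=2$, and $\kappa_\e=\e$ if $d=3$.

\subsection{The polarization tensor}\label{sec.M}

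\noindent If $d=2$, let $E=4\mu(\lambda+\mu)/(\lambda+2\mu)$ and $\nu=\lambda/(\lambda+2\mu)$ be the Young's modulus and Poisson's ratio in plane stress. With $\overline\nu=\nu/(1+\nu)$ as in \cite{BBDE}, we set
\begin{equation}\label{eq.M2}
M=\frac{\pi E}{2}\,\I=\frac{\pi\mu}{1-\overline\nu}\,\I .
\end{equation}

If $d=3$, let $L$ be the Mindlin function of the half-space, see \cite{Mindlin} or \cite[Chap.~3]{Johnson}. We need only its defining property: for $\varphi\in\calC_c^\infty(\partial H)^3$, the field $x\mapsto\int_{\partial H}L(x,z)\varphi(z)\dd s(z)$ solves the homogeneous elasticity system in $H$ with traction $\varphi$ on $\partial H$, and it is $O(|x|^{-1})$ at infinity, with gradient $O(|x|^{-2})$. Let $\wt H^{-1/2}(\D_1)$ be the dual of $H^{1/2}(\D_1)$; it contains $\calC_c^\infty(\D_1)$ as a dense subspace. The tensor of \cite{BBDE} is
\begin{equation}\label{eq.M3}
M_{ij}=\langle T_L^{-1}e_j,e_i\rangle,\quad\text{where }\ T_L\varphi(x)=\int_{\D_1}L(x,z)\varphi(z)\dd s(z),\quad x\in\D_1 .
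\end{equation}
The invertibility of $T_L$ is assumed in \cite{BBDE}. It follows from the usual energy argument for single layer operators, which we now give.

Let $X$ be the completion of $\calC_c^\infty(\overline H)^3$ for the norm $\|\nabla v\|_{L^2(H)}$. On this space,
\begin{equation}\label{eq.HK}
\big\|v/|y|\big\|_{L^2(H)}\le2\|\nabla v\|_{L^2(H)}\le C\,a_H(v,v)^{1/2}.
\end{equation}
The first inequality is Hardy's inequality in $\R^3$, after an even reflection. The second is Korn's inequality on a half-ball for fields vanishing on its spherical part, whose constant does not depend on the radius.

\begin{lemma}\label{lem.TL}
Let $d=3$. The operator $T_L:\wt H^{-1/2}(\D_1)^3\to H^{1/2}(\D_1)^3$ is an isomorphism, and $M$ is symmetric. Moreover, there are $w_1,w_2,w_3\in X$ such that
$$w_i=e_i\ \text{ on }\D_1,\qquad a_H(w_i,v)=\langle T_L^{-1}e_i,v|_{\D_1}\rangle\ \text{ for all }v\in X .$$
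\end{lemma}
\begin{proof}
The trace map from $X$ to $H^{1/2}(\D_1)^3$ is bounded and has a bounded right inverse. For $\varphi\in\wt H^{-1/2}(\D_1)^3$, let $v_\varphi\in X$ solve $a_H(v_\varphi,v)=\langle\varphi,v|_{\D_1}\rangle$ for all $v\in X$. The norms of $\varphi$ and $v_\varphi$ are then equivalent. If $\varphi\in\calC_c^\infty(\D_1)^3$, the defining property of $L$ shows that the potential of $\varphi$ lies in $X$ and equals $v_\varphi$. By density, $T_L\varphi=v_\varphi|_{\D_1}$ for all $\varphi$. Hence
$$\langle\varphi,T_L\varphi\rangle=a_H(v_\varphi,v_\varphi)\geq C^{-1}\|\varphi\|^2_{\wt H^{-1/2}(\D_1)},$$
and $T_L$ is invertible by the Lax--Milgram lemma. Take $w_i=v_\varphi$ with $\varphi=T_L^{-1}e_i$. Then $M_{ij}=a_H(w_j,w_i)$, which is symmetric.
\end{proof}

\subsection{Construction of the test fields}\label{sec.elasW}

\noindent The next statement plays the role of Lemma \ref{lem.W}.

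\begin{lemma}\label{lem.Welas}
There are matrix fields $W_\e\in H^1(B^-)^{d\times d}$ and linear maps $m_\e:H^{1/2}(\D_\e)^d\to\R^d$, with $m_\e(v)\to Mv(0)$ for every fixed $v$ of class $\calC^1$ near $0$, such that:
\begin{enumerate}[(i)]
\item $W_\e=\I$ on $\D_\e$;
\item $|a_H(W_\e\xi,v)-\kappa_\e\,\xi\cdot m_\e(v)|\le C\kappa_\e|\xi|\,\|\nabla v\|_{L^2(H)}$ for all $\xi\in\R^d$ and all $v\in H^1(H)^d$ vanishing outside $B$;
\item $\|W_\e\|_{L^2(B^-)}+\big\||y|\,\nabla W_\e\big\|_{L^2(B^-)}=o(\kappa_\e^{1/2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textit{The case $d=3$.} Let $W$ be the matrix with columns $w_1,w_2,w_3$. Set $W_\e(y)=W(y/\e)$ and $m_\e(v)_i=\langle T_L^{-1}e_i,v(\e\,\cdot)\rangle$. By Lemma \ref{lem.TL} and scaling, (i) holds and the left-hand side of (ii) vanishes. If $v$ is of class $\calC^1$, then $v(\e\,\cdot)\to v(0)$ in $H^{1/2}(\D_1)^3$, so $m_\e(v)\to M^\top v(0)=Mv(0)$. Finally,
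$$\frac1\e\int_{B^-}\big(|W_\e|^2+|y|^2|\nabla W_\e|^2\big)\dd y=\int_{H\cap\{|\e z|<\delta\}}|\e z|^2\left(\frac{|W|^2}{|z|^2}+|\nabla W|^2\right)\mathrm{d}z,$$
which tends to $0$ by \eqref{eq.HK} and dominated convergence.\par\medskip

\noindent\textit{The case $d=2$.} Write $y=|y|\theta$ with $\theta=(\cos\alpha,\sin\alpha)$ and $-\pi<\alpha<0$. Let $\xi^\perp=(-\xi_2,\xi_1)$ and $\tau=\theta^\perp$. We use Flamant's solution \cite[Chap.~2]{Johnson}:
$$F(y)=-\log|y|\ \I+\Theta(\alpha),\quad\text{where }\ \Theta(\alpha)\xi=\frac{1+\nu}2(\xi\cdot\theta)\,\theta-\frac{1-\nu}2\,\alpha\,\xi^\perp .$$
From $\Theta'(\alpha)\xi=(\xi\cdot\tau)\theta+\nu(\xi\cdot\theta)\tau$, we obtain
\begin{equation}\label{eq.flamant}
e(F\xi)=-\frac{\xi\cdot\theta}{|y|}\,(\theta\otimes\theta-\nu\,\tau\otimes\tau),\qquad Ae(F\xi)=-E\,\frac{\xi\cdot\theta}{|y|}\,\theta\otimes\theta .
\end{equation}
Set $W_\e=\I$ for $|y|\le\e$, and $W_\e=\kappa_\e\,(F-\e\Theta/|y|)$ for $|y|>\e$. This field is Lipschitz and satisfies (i). It also satisfies $|W_\e|+|y||\nabla W_\e|\le C\kappa_\e(1+|\log|y||)$, which gives (iii).

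The gradient of $\e\Theta/|y|$ is $O(\e|y|^{-2})$, so its $L^2$ norm on $\{|y|>\e\}$ is bounded independently of $\e$. Using \eqref{eq.flamant} and integrating along rays, we find
$$\kappa_\e^{-1}a_H(W_\e\xi,v)=E\int_S(\xi\cdot\theta)\,\big(\theta\cdot v(\e\theta)\big)\dd\theta+O\big(|\xi|\,\|\nabla v\|_{L^2(H)}\big).$$
Let $\overline v$ be the mean of $v$ over $\D_\e$. The trace and Poincar\'e inequalities on the unit half-disk, and the scale invariance of the Dirichlet integral, give $\|v(\e\,\cdot)-\overline v\|_{L^2(S)}\le C\|\nabla v\|_{L^2(H)}$. Since $\int_S\theta\otimes\theta\dd\theta=\frac\pi2\I$, (ii) holds with $m_\e(v)=M\overline v$, and this tends to $Mv(0)$ for continuous $v$.
\end{proof}

\subsection{Asymptotic expansion of the perturbed displacement}\label{sec.elasmain}

\noindent We can now prove Theorem 6.1 of \cite{BBDE}, with no flatness or invertibility assumption.

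\begin{theorem}\label{th.elas}
Let $x_0\in\Gamma$, and let $M$ be given by \eqref{eq.M2} if $d=2$ and by \eqref{eq.M3} if $d=3$. Uniformly on compact subsets of $\overline\Omega\setminus(\Sigma_D\cup\{x_0\})$,
$$u_{\e,j}(x)=u_{0,j}(x)-\kappa_\e\,Mu_0(x_0)\cdot N_j(x,x_0)+o(\kappa_\e),\qquad j=1,\dots,d .$$
\end{theorem}
\begin{proof}
Take $K$, $\Omega'$, $\delta$ and $\phi$ as in the proof of Theorem \ref{th.main}. The $o(\cdot)$ terms below are independent of $\phi$. As in Step 1, Lemma \ref{lem.Welas} (i) gives
$$a(\phi,r_\e)=\sum_{i=1}^d\int_{B^-}\calA\,\nabla(\eta\wt\phi_i\,W_\e e_i):\nabla\wt r_\e\dd y,$$
where $\calA$ is now a smooth fourth-order tensor. By \eqref{eq.chart}, $\calA(0)\nabla u:\nabla v=Ae(u):e(v)$. For each column $W_\e e_i$, the integrand differs from that of $\phi_i(x_0)\,a_H(W_\e e_i,\eta\wt r_\e)$ by three terms of the form \eqref{eq.diff}, which are bounded by \eqref{eq.pointwise}. Lemma \ref{lem.Welas} (ii) and (iii) then yield
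$$\big|a(\phi,r_\e)-\kappa_\e\,\phi(x_0)\cdot m_\e(\wt u_0)\big|\le o(\kappa_\e^{1/2})\,\|\phi\|_{\calC^1(\overline U)}\,\|r_\e\|_{H^1(\Omega)} .$$
The choice $\phi=u_0$ gives $\|r_\e\|^2_{H^1(\Omega)}\le C\kappa_\e+o(\kappa_\e^{1/2})\|r_\e\|_{H^1(\Omega)}$, hence $\|r_\e\|_{H^1(\Omega)}\le C\kappa_\e^{1/2}$. Since $m_\e(\wt u_0)\to Mu_0(x_0)$, we arrive at
\begin{equation}\label{eq.weakelas}
\big|a(\phi,r_\e)-\kappa_\e\,Mu_0(x_0)\cdot\phi(x_0)\big|\le o(\kappa_\e)\,\|\phi\|_{\calC^1(\overline U)} .
\end{equation}
We finally take $\phi=p_h$ with $h\in\calC_c^\infty(\Omega')^d$, and conclude from \eqref{eq.greenelas} and Lemma \ref{lem.far} as in Step 4.
\end{proof}

\begin{remark}
With \eqref{eq.weakelas} in place of \eqref{eq.weak}, the proof of Corollary \ref{cor.J} shows that $\int_\Omega (j(u_\e)-j(u_0))\dd x=\kappa_\e\,Mu_0(x_0)\cdot p(x_0)+o(\kappa_\e)$ for $j\in\calC^2(\R^d)$ with bounded Hessian. This is Corollary 6.1 of \cite{BBDE}.
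\end{remark}

\section{Conclusion and perspectives}\label{sec.concl}

\noindent The leading effect of a small Dirichlet disk has been deduced from three properties of one function on the half-space: it equals $1$ on the disk, its flux is known, and it is small in a weighted $L^2$ norm. For the conductivity equation, all three are read from a single change of variables.

The method yields the leading term, which is all that the topological derivative requires, and we do not claim that the remainder in Theorem \ref{th.main} is optimal. Further terms involve the curvature of the boundary and the regular part of the Green's function, as in \cite{NTT}, and would call for a corrected test function. It would also be of interest to find an equally short argument for the opposite perturbation, a small Neumann disk inside $\Gamma_D$, which is treated by integral equations in \cite[\S 6]{BDV}.

\end{document}
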